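\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Refined Eigenstate Thermalization for Overlapping Energy Windows:\\ an All-Order Expansion Uniform in the Number of Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The full Eigenstate Thermalization Hypothesis (ETH) and its subleading corrections have been derived by rotating an observable with independent Haar unitaries on disjoint energy windows. The extension to smooth banded rotations was left open. We treat products of independent Haar unitary or orthogonal rotations on windows that overlap arbitrarily. For a bounded observable and windows of at least $W\ge 32n^2$ levels, we prove a convergent genus expansion for the average of any product of $n$ matrix elements. Its bounds do not depend on the dimension, or on the number and arrangement of the windows. As a consequence, the refined factorization formula of Vallini, Foini and Pappalardi holds in all these unitary ensembles, with a remainder of optimal order, and it extends to crossing diagrams and to the orthogonal class. Sliding windows give banded ensembles with smooth profiles. For these we prove that the local free cumulants are Lipschitz, also at coinciding indices. At leading order the cumulants obey an explicit recursion. They are not obtained by substituting the smooth profile into the formulas for disjoint windows.
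\end{abstract}

\maketitle

\section{Introduction}

The Eigenstate Thermalization Hypothesis (ETH) models the matrix elements of an observable $A$ in the energy basis as random variables whose statistics vary smoothly with energy \cite{Deutsch,Srednicki}. In its full form \cite{FK}, a product $A_{i_1i_2}\cdots A_{i_ni_1}$ with distinct indices, called a \emph{simple loop}, has an average of order $e^{-(n-1)S}$, where $S$ is the entropy. A product whose indices repeat in a non-crossing pattern, called a \emph{cactus}, factorizes into simple loops. This structure is that of free probability \cite{PFK}. It is motivated by local rotational invariance: the statistics of $A$ should be those of $A^U=U^\dagger AU$, where the random unitary $U$ mixes only nearby levels.

Vallini, Foini and Pappalardi \cite{VFP} used this principle to refine the factorization. If the leaves of a cactus are the blocks of the non-crossing partition $\pi\in NC(n)$, their formula is
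\begin{equation}
\label{eq:VFP}
\overline{A^U_{i_1i_2}\cdots A^U_{i_ni_1}}\simeq K_\pi+\sum_{\substack{\tau\in NC(n),\ \tau>\pi\\ \#\tau=\#\pi-1}}K_\tau\ ,
\end{equation}
where $K_\tau$ is a product of \emph{local free cumulants}, one for each block of $\tau$. They proved it for a global Haar unitary. For a block-diagonal $U$ they computed the first few $n$ and stated the general formula. Since then, Iannotti and Vallini \cite{IV} have constructed the exact Weingarten calculus of block-diagonal unitaries at every order. Abdalla, Di Ubaldo and Tabor \cite{ADT} have used block-diagonal rotations to derive a multi-trace ETH, in which $r$ loops of total length $n$ have a connected correlation of order $e^{-(n+r-2)S}$. This scaling is known for globally invariant ensembles \cite{CMSS,SW}, and it is one of the axioms of Bernard and Hruza for structured random matrices \cite{BH}.

These derivations from local rotational invariance use disjoint windows. Two neighboring levels on opposite sides of a boundary are then never mixed, and the ETH functions are step functions. Reference~\cite{VFP} proposes to replace the sharp windows by a smooth profile in the final expressions, and lists a calculus for smooth banded unitaries as an open problem. Here we give such a calculus for banded matrices built from overlapping windows.

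\subsection*{Motivation and main results}

\paragraph{Overlapping windows.}
We take $U=U_M\cdots U_1$, where $U_m$ is a Haar rotation of a set $B_m$ of at least $W$ levels. Disjoint sets give the block model, and a window sliding along the spectrum gives a banded matrix. One can apply the Weingarten formula to each factor in turn, but a term-by-term estimate deteriorates with $M$. This matters, because a sliding window rotates each level about $W$ times and each rotation produces corrections of relative order $1/W$.

\paragraph{Main results.}
For $\|A\|\le1$ and $W\ge32n^2$ we prove the following, with constants that depend only on $n$.
\begin{enumerate}
\item The average of any product of $n$ matrix elements is a finite sum of products of connected functions of loops. These have a convergent genus expansion, whose term of genus $g$ for $r$ loops of total length $n$ is $O(W^{-(n+r-2+2g)})$ (Theorem~\ref{thm:main}).
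\item In the unitary class, Eq.~\eqref{eq:VFP} holds with remainder $O(W^{-(n-\#\pi+2)})$. In the orthogonal class each $K_\tau$ is accompanied by a second term with one leaf reversed. Crossing diagrams obey a similar formula (Theorem~\ref{thm:cacti}).
\item If $U$ begins with a sliding window and the later windows cover the spectrum, the rescaled local free cumulants are Lipschitz in $i/W$. The corrections in Eq.~\eqref{eq:VFP} can then be read off from simple loops with neighboring indices (Theorem~\ref{thm:lip} and Corollary~\ref{cor:smooth}).
\end{enumerate}
We also compute the leading order of the local free cumulants (Proposition~\ref{prop:planar}). With one fixed permutation inserted, the ensembles approximate any Lipschitz doubly stochastic band profile (Proposition~\ref{prop:profile}). The smoothing prescription of Ref.~\cite{VFP}, read pointwise, can be exact only for block profiles (Proposition~\ref{prop:nogo}).

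\paragraph{Strategy.}
We write the average over one rotation as a sum over interactions between index lines. An interaction vanishes if one of its lines is already uniformly spread over the window. Its size is therefore controlled by the squared $\ell^2$ norm that the lines lose in that rotation. These losses telescope, so the number of rotations drops out.

The expansion of one Haar average in monotone words of transpositions comes from the Jucys--Murphy approach to Weingarten calculus \cite{JM}. The telescoping identity is familiar from the averaging process \cite{AL}, and the count of loops is the usual Euler characteristic argument, as in Ref.~\cite{CMSS}. Local free cumulants first appeared in the quantum symmetric simple exclusion process \cite{HB}, where the rotations are infinitesimal and act on neighboring sites. Random walks generated by Haar rotations of overlapping subsets have been considered by Alon and Puder \cite{AP} in connection with spectral gaps.

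\subsection*{Structure of the paper}

Section~\ref{sec:model} defines the ensembles and the diagrams. Section~\ref{sec:results} states the expansion and deduces the refined factorization. Section~\ref{sec:smooth} treats smooth banded ensembles, and Sec.~\ref{sec:concl} discusses the limits of the results. The calculus is developed in App.~\ref{app:calculus}, the uniform bounds in App.~\ref{app:bounds}, and the continuity estimate in App.~\ref{app:lip}.

\section{Random Basis Transformations with Overlapping Windows}
\label{sec:model}

The levels are labeled by $[D]=\{1,\dots,D\}$. We write $\beta=2$ for the unitary class and $\beta=1$ for the orthogonal class. The observable $A$ is a fixed Hermitian matrix of operator norm $\|A\|\le1$, and it is real if $\beta=1$.

Let $B_1,\dots,B_M$ be any subsets of $[D]$ that cover $[D]$ and satisfy $|B_m|\ge W$. Let $U_m$ be a Haar unitary ($\beta=2$) or Haar orthogonal ($\beta=1$) matrix on the levels in $B_m$, extended by the identity on the other levels. The $U_m$ are independent, and
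\begin{equation}
\label{eq:U}
U=U_M\cdots U_1\ ,\qquad A^U=U^\dagger AU\ .
\end{equation}
An overline denotes the average over $U$. The constant implied by $O_n(\cdot)$ depends on $n$ only.

For $f\in\mathbb R^D$ let $\hat f$ be the diagonal matrix with entries $f(\alpha)$, and let $f(B)=\sum_{\alpha\in B}f(\alpha)$. Let $\delta_i$ be the point mass at $i$ and $u_m=1_{B_m}/|B_m|$. Averaging over the $m$-th window is the orthogonal projection
\begin{equation}
Q_mf=f\,1_{B_m^c}+f(B_m)\,u_m\ .
\end{equation}
The \emph{profile} of level $i$ is $\sigma_i=Q_M\cdots Q_1\delta_i$. Averaging over one rotation at a time gives $\sigma_i(\alpha)=\overline{|U_{\alpha i}|^2}$, so $\hat\sigma_i$ plays the role of the microcanonical projector of Ref.~\cite{VFP}. The \emph{entry time} $t(i)$ is the first $m$ with $i\in B_m$.

\subsection{Pairings and loops}

\paragraph{Pairings.}
A product $A_{i_1j_1}\cdots A_{i_nj_n}$ has $2n$ \emph{slots}: a row slot and a column slot for each factor. A \emph{pairing} divides a set of slots into pairs, called \emph{strings}. For $\beta=2$ every string must join a row slot to a column slot. For $\beta=1$ there is no restriction. A pairing is \emph{compatible} with the product if both ends of each string carry the same index.

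\paragraph{Loops.}
Following factors and strings alternately splits a pairing $p$ of all the slots into closed \emph{loops}. We write $\#p$ for their number. If $p$ is compatible, each loop spells a cyclic sequence of indices $C=(k_1,\dots,k_l)$ and represents the product $A_C=A_{k_1k_2}\cdots A_{k_lk_1}$. We call $l$ its length. Indices may repeat within a loop. For $\beta=1$ a loop is identified with its reverse.

\section{Local Rotational Invariance to All Orders}
\label{sec:results}

\subsection{Local Free Cumulants}

\begin{theorem}
\label{thm:main}
To every family of loops $C_1,\dots,C_r$ of total length at most $\sqrt{W/32}$ one can assign a number $K(C_1;\dots;C_r)$, depending also on $A$, $\beta$ and the windows, such that the following holds whenever
\begin{equation}
\varepsilon:=16n^2/W\le 1/2\ .
\end{equation}
(a) For all indices,
\begin{equation}
\label{eq:moments}
\overline{A^U_{i_1j_1}\cdots A^U_{i_nj_n}}=\sum_{p\ \mathrm{compatible}}\ \sum_{\mathcal S}\ \prod_{S\in\mathcal S}K(S)\ ,
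\end{equation}
where $\mathcal S$ runs over the set partitions of the loops of $p$.

\noindent(b) If $C_1,\dots,C_r$ have total length $n$, then
\begin{equation}
\label{eq:genus}
K(C_1;\dots;C_r)=\sum_gK^{(g)}(C_1;\dots;C_r)\ ,\qquad |K^{(g)}(C_1;\dots;C_r)|\le2\,\varepsilon^{\,n+r-2+2g}\ .
\end{equation}
Here $g=0,1,2,\dots$ for $\beta=2$ and $g=0,\frac12,1,\dots$ for $\beta=1$. The term $K^{(g)}$ is the sum over connected histories of genus $g$ defined in App.~\ref{app:bounds}.

\noindent(c) If in addition the $n$ indices of $C_1,\dots,C_r$ are distinct, then $K(C_1;\dots;C_r)$ is the joint cumulant of $A^U_{C_1},\dots,A^U_{C_r}$.
\end{theorem}

The proof is in Apps.~\ref{app:calculus} and \ref{app:bounds}. Neither $D$ nor $M$ appears in the bound, and the windows may have very different sizes. Parts (b) and (c) establish the multi-trace scaling of Refs.~\cite{BH,ADT}, as an upper bound, for all the ensembles \eqref{eq:U}.

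The one-loop functions $K(i_1,\dots,i_n)=O_n(W^{1-n})$ are the local free cumulants. For distinct indices they are exactly the averages of simple loops. Their leading order follows from a recursion over the rotations, which we now describe.

Call an \emph{argument} either a vector in $\mathbb R^D$ or a level. For a set $c$ of arguments define
\begin{equation}
\label{eq:P}
P_m(c)=\begin{cases}\sum_{\alpha\in B_m}\prod_{f\in c}f(\alpha)&\text{if $c$ consists of vectors,}\\ 1&\text{if $c$ is a single level with entry time $m$,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Arguments are distinguished by their position, so a set may contain equal ones. For a cyclically ordered set $J$ of arguments put
\begin{equation}
\label{eq:kappa}
\kappa_m(J)=\sum_{\nu\in NC(J)}\mu(\nu,1_J)\,|B_m|^{1-\#\nu}\prod_{c\in\nu}P_m(c)\ ,
\end{equation}
where $\mu$ is the M\"obius function of $NC(J)$ and $1_J$ is the partition with one block. If $J$ consists of vectors, $\kappa_m(J)/|B_m|$ is their free cumulant for the uniform measure on $B_m$.

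The functions $\Phi_m$ take as arguments vectors and levels with entry time larger than $m$. They are defined by $\Phi_M(f_1,\dots,f_l)=\Tr(\hat f_1A\cdots\hat f_lA)$ and
\begin{equation}
\label{eq:rec}
\Phi_{m-1}(x_1,\dots,x_l)=\sum_{\nu\in NC(l)}\ \prod_{\substack{J\in\nu\\|J|\ge2}}\kappa_m\big((x_a)_{a\in J}\big)\prod_{L\in\nu^*}\Phi_m\big((x'_a)_{a\in L}\big)\ .
\end{equation}
Here $\nu^*$ is the Kreweras complement, with the point $a^*$ placed just after $a$. We set $x'_a=u_m$ if $a$ is not a singleton of $\nu$, or if $x_a$ is a level with entry time $m$. Otherwise $x'_a=Q_mx_a$ for a vector and $x'_a=x_a$ for a level.

\begin{proposition}
\label{prop:planar}
In both symmetry classes, $K^{(0)}(i_1,\dots,i_n)=\Phi_0(i_1,\dots,i_n)$.
\end{proposition}

The proof is in App.~\ref{app:planar}. For disjoint windows only levels in the same window interact, and a set $J$ of them has weight $(-1)^{|J|-1}\mathrm{Cat}_{|J|-1}|B_m|^{1-|J|}$, with $\mathrm{Cat}$ the Catalan numbers. This gives back the block expressions of Ref.~\cite{VFP}. For general windows the first two orders are
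\begin{align}
K(i)&=\Tr(\hat\sigma_iA)\ ,\\
K^{(0)}(i,j)&=\Tr(\hat\sigma_iA\hat\sigma_jA)-\sum_{m=1}^M(o_m-o_{m-1})\,a_m^2\ .\label{eq:K2}
\end{align}
In this formula $a_m=\sum_\alpha A_{\alpha\alpha}(Q_M\cdots Q_{m+1}u_m)(\alpha)$. The number $o_m$ is the scalar product of $Q_m\cdots Q_1\delta_i$ and $Q_m\cdots Q_1\delta_j$ if $m\ge\max\{t(i),t(j)\}$, and is zero otherwise.

\subsection{Cacti and Crossing Diagrams}

For a compatible pairing $p$, let $K_p$ be the product of $K(C)$ over its loops. For $\tau\in NC(n)$, let $K_\tau$ be the product of $K((i_a)_{a\in L})$ over the blocks $L$ of $\tau$, each read in cyclic order.

\begin{theorem}
\label{thm:cacti}
Let $W\ge32n^2$.

\noindent(a) A product of $n$ matrix elements with no compatible pairing has average zero. Otherwise, let $r$ be the largest value of $\#p$ over compatible pairings. Then
\begin{equation}
\label{eq:two}
\overline{A^U_{i_1j_1}\cdots A^U_{i_nj_n}}=\sum_{\#p=r}K_p+\sum_{\#p=r-1}K_p+O_n\big(W^{-(n-r+2)}\big)\ ,
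\end{equation}
where both sums run over compatible pairings.

\noindent(b) Suppose that the equalities among $i_1,\dots,i_n$ form a non-crossing partition with Kreweras complement $\pi$. Then
\begin{equation}
\label{eq:cacti}
\overline{A^U_{i_1i_2}\cdots A^U_{i_ni_1}}=K_\pi+\sum_{\substack{\tau\in NC(n),\ \tau>\pi\\ \#\tau=\#\pi-1}}\big(K_\tau+\delta_{\beta,1}\widetilde K_\tau\big)+O_n\big(W^{-(n-\#\pi+2)}\big)\ .
\end{equation}
The merged block of $\tau$ spells a loop $(i,k_1,\dots,k_a,i,l_1,\dots,l_b)$, and $\widetilde K_\tau$ is obtained from $K_\tau$ by replacing this loop with $(i,k_1,\dots,k_a,i,l_b,\dots,l_1)$.

For $\beta=2$, both formulas remain true with $K^{(0)}$ in place of $K$.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:genus}, the term $(p,\mathcal S)$ of Eq.~\eqref{eq:moments} is $O_n(W^{-(n+\#p-2\#\mathcal S)})$. If $\#\mathcal S<\#p$, or if $\#p\le r-2$, the exponent $n+\#p-2\#\mathcal S$ is at least $n-r+2$. This proves (a). For $\beta=2$, a loop of length $l$ has $K-K^{(0)}=O_n(W^{-l-1})$, which gives the last assertion.

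For (b), draw the graph whose vertices are the distinct indices and whose edges are the factors. Since the index partition is non-crossing, each edge lies on exactly one simple cycle. These cycles are the leaves, that is, the blocks of $\pi$. Two leaves share at most one vertex.

A compatible pairing decomposes the edges into closed trails, and every closed trail is a union of leaves. Hence $r=\#\pi$, and only the decomposition into leaves attains it. A decomposition into $r-1$ trails joins two leaves at a common vertex and keeps the others. Of the three ways to pair the four slots of these leaves at that vertex, one keeps the leaves apart. The other two join them with equal and with opposite orientation. The latter is allowed only for $\beta=1$.

Finally, by Kreweras duality a partition $\tau$ in the sum corresponds to cutting one block of the index partition into two arcs. This amounts to choosing two of the leaves attached to that index, and these are the two blocks merged in $\tau$.
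\end{proof}

For example, if $i,j,l$ are distinct,
\begin{subequations}
\begin{align}
\overline{A^U_{ii}A^U_{ii}}&=K(i)^2+\tfrac2\beta K(i,i)+O(W^{-2})\ ,\\
\overline{A^U_{ij}A^U_{ji}A^U_{il}A^U_{li}}&=K(i,j)K(i,l)+\tfrac2\beta K(i,j,i,l)+O(W^{-4})\ ,\label{eq:ex2}\\
\overline{A^U_{ij}A^U_{ji}A^U_{ij}A^U_{ji}}&=2K(i,j)^2+2K(i,j,i,j)+O(W^{-4})\qquad(\beta=2)\ .
\end{align}
\end{subequations}
The factor $2/\beta$ thus appears even when no diagonal element is present. The Floquet data of Ref.~\cite{VFP} show no class dependence for the product in Eq.~\eqref{eq:ex2}. Our statement concerns the ensemble average, and we have not analyzed the estimator used there.

The remainder in Eq.~\eqref{eq:cacti} cannot be improved in general. Take $\beta=2$, a single window with $W=D$, and $\Tr A=0$. Both explicit terms for $\overline{(A^U_{ii})^3}$ vanish, while its exact value $2\Tr A^3/[D(D+1)(D+2)]$ can be of order $W^{-2}$.

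\section{Smooth Banded Ensembles}
\label{sec:smooth}

\subsection{Continuity at coinciding indices}

The corrections in Eq.~\eqref{eq:cacti} involve $K$ at repeated indices. To relate them to averages of simple loops, one needs to know that $K$ changes little when an index is moved. In the block model this follows from exact invariance within a window. For overlapping windows it is replaced by the following estimate, proved in App.~\ref{app:lip}.

\begin{theorem}
\label{thm:lip}
Let $C_1,\dots,C_r$ have total length $n$, with $W\ge32n^2$. Let $t(i)\le t(i')$, and suppose that the windows $B_m$ with $m>t(i')$ cover $[D]$. Then exchanging $i$ and $i'$ at one position changes $K(C_1;\dots;C_r)$ by
\begin{equation}
O_n\Big(W^{-(n+r-2)}\sum_{m=t(i)}^{t(i')-1}\frac{|B_m\triangle B_{m+1}|}{W}\Big)\ ,
\end{equation}
where $\triangle$ is the symmetric difference.
\end{theorem}

An \emph{upward sweep} is the sequence of windows $\{m,\dots,m+W-1\}$ for $m=1,\dots,D-W+1$. A \emph{downward sweep} is the same sequence in reverse order.

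\begin{corollary}
\label{cor:smooth}
Let $W\ge32n^2$. Suppose that the windows begin with an upward sweep and that the remaining ones cover $[D]$. Then $W^{n-1}K(i_1,\dots,i_n)$ is bounded and Lipschitz in the variables $i_a/W$, with constants depending only on $n$. In each merged loop of Eq.~\eqref{eq:cacti}, one copy of the repeated index may be replaced by a level within distance $n$ that does not occur in that loop. The order of the remainder is unchanged, and every factor on the right-hand side is then the average of a simple loop.
\end{corollary}

\begin{proof}
Here $t(i)=\max\{1,i-W+1\}$, and consecutive windows of the sweep differ in two levels. Theorem~\ref{thm:lip} gives the Lipschitz bound. Moving an index by at most $n$ therefore changes $K_\tau$ and $\widetilde K_\tau$ by $O_n(W^{-(n-\#\pi+2)})$.
\end{proof}

\subsection{Band profiles}

Consider first sweeps on $\mathbb Z$, which describe the profile away from the spectral edges. An upward sweep spreads $\delta_i$ over $\{i-W+1,\dots,i\}$. At each step it leaves behind a fraction $1/W$ of the mass still in the window. The displacement is thus $Y-(W-1)$, where $Y=k\ge0$ with probability $W^{-1}(1-1/W)^k$. A downward sweep subtracts an independent copy. The two sweeps together give
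\begin{equation}
\label{eq:laplace}
\sigma_i(\alpha)=\frac{1}{2W-1}\Big(1-\frac1W\Big)^{|i-\alpha|}\ .
\end{equation}
This profile is translation invariant. After $s$ such double sweeps, the profile in the variable $(\alpha-i)/W$ tends, as $W\to\infty$, to the density with Fourier transform $(1+k^2)^{-s}$. This density is of class $C^{2s-2}$ and approaches a Gaussian after rescaling by $\sqrt s$. Our bounds are uniform in $s$.

Other shapes can be obtained by inserting a fixed permutation matrix $\Pi$. Since $A^{\Pi U}=(\Pi^{-1}A\Pi)^U$, all the results above apply to $\Pi U$, with $A$ replaced by $\Pi^{-1}A\Pi$.

\begin{proposition}
\label{prop:profile}
Let $\rho$ be a doubly stochastic $D\times D$ matrix with $|\rho_{\alpha i}-\rho_{\alpha'i'}|\le\Lambda(|\alpha-\alpha'|+|i-i'|)$. For every integer $W\le D$ there are a permutation matrix $\Pi$ and windows of the form required in Corollary~\ref{cor:smooth} such that
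\begin{equation}
\Big|\,\overline{|(\Pi U)_{\alpha i}|^2}-\rho_{\alpha i}\Big|\le6\Lambda W+W^{-2}\qquad\text{for all }\alpha,i\ .
\end{equation}
\end{proposition}

For a band of $b$ levels with $\Lambda=O(b^{-2})$, the choice $W\approx\eta b$ reproduces the profile up to a fraction $O(\eta)$ of its height $1/b$, once $b$ is large.

\begin{proof}
Divide $[D]$ into intervals with lengths between $W$ and $2W$, and let $Q$ average over each interval. The numbers $\sum_{\alpha\in I,i\in I'}\rho_{\alpha i}$ have integer row sums $|I|$ and column sums $|I'|$. By the integrality theorem for flows, they can be rounded up or down to integers $n_{II'}$ with the same sums. Choose $\Pi$ to map $n_{II'}$ levels of $I'$ into $I$.

Let the windows be an upward sweep, then the intervals, then their preimages under $\Pi$. If $R$ is the product of the averages $Q_m$ of the sweep, the profile matrix of $\Pi U$ is $Q\Pi QR$. The entries of $Q\Pi Q$ and $Q\rho Q$ differ by at most $W^{-2}$. This bound survives multiplication by $R$, whose columns are probability vectors. The mean absolute displacement in a sweep is at most $2W$, also near the edges. Hence $(Q\rho QR)_{\alpha i}$ is an average of entries $\rho_{\alpha'i'}$ in which $|\alpha'-\alpha|\le2W$ and $|i'-i|$ has mean at most $4W$.
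\end{proof}

\subsection{Comparison with the smoothed block formula}

For a smooth profile, Ref.~\cite{VFP} proposes the second local free cumulant
\begin{equation}
\label{eq:naive}
\Tr(\hat\sigma_iA\hat\sigma_jA)-[\Tr(\hat\sigma_iA)]^2\,\sigma_i(j)\ .
\end{equation}
If $A$ is the identity and $i\ne j$, then $A^U_{ij}=0$, so this expression should vanish.

\begin{proposition}
\label{prop:nogo}
Let $U$ be any random unitary and $\sigma_i(\alpha)=\overline{|U_{\alpha i}|^2}$. For $A$ equal to the identity, Eq.~\eqref{eq:naive} vanishes for all $i\neq j$ if and only if there is a partition of $[D]$ such that each $\sigma_i$ is uniform on the block containing $i$.
\end{proposition}

\begin{proof}
The matrix $\Sigma_{ij}=\sigma_i(j)$ is doubly stochastic. The condition says that $\Sigma\Sigma^T$ and $\Sigma$ agree off the diagonal. Both have unit row sums, so $\Sigma=\Sigma\Sigma^T$ is an orthogonal projection. The fixed vectors of a symmetric stochastic matrix are the vectors constant on the connected components of its graph. Hence $\Sigma$ averages over these components. The converse is immediate.
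\end{proof}

For the profile \eqref{eq:laplace} and $|i-j|\ll W$, Eq.~\eqref{eq:naive} gives approximately $1/(4W)-1/(2W)$ in place of zero. The discrepancy is of the same order as the correction in Eq.~\eqref{eq:VFP}, and it occurs at the energies where that correction is evaluated. In the correct expression \eqref{eq:K2}, the weights of the subtracted terms add up to $\Tr(\hat\sigma_i\hat\sigma_j)$, and the cancellation for the identity is exact.

\section{Conclusions and Perspectives}
\label{sec:concl}

The refined factorization \eqref{eq:VFP} does not require sharp energy blocks. It holds for every product of independent Haar unitaries on large windows, and it consists of the first two terms of a convergent expansion. Overlaps change the local free cumulants, which follow the recursion \eqref{eq:rec}, but they do not change the way the cumulants combine. In the orthogonal class each merging of two leaves occurs with both relative orientations.

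The results have three limits. The errors are measured by the smallest window $W$, which may be much smaller than the bandwidth of $U$ after many sweeps. The condition $W\ge32n^2$ ensures convergence, but we do not claim that the dependence of the bounds on $n$ is optimal. Finally, the theorems concern the ensembles \eqref{eq:U}. They do not cover every banded random unitary, for instance Brownian rotations with a variance profile, and they do not prove that a given Hamiltonian obeys ETH.

\appendix

\section{Weingarten calculus for overlapping windows}
\label{app:calculus}

Throughout the appendices $W\ge32n^2$.

\subsection{The rule for one rotation}

Attach a copy of $\mathbb C^D$ to each slot. Let $T_m$ be the average of the operator that acts as the complex conjugate of $U_m$ on row slots and as $U_m$ on column slots. Let $\mathcal L$ be the linear form that contracts the two slots of each factor with $A$. By independence,
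\begin{equation}
\label{eq:LT}
\overline{A^U_{i_1j_1}\cdots A^U_{i_nj_n}}=\mathcal L(T_M\cdots T_1\psi)\ ,\qquad\psi=\bigotimes_a\delta_{i_a}\otimes\delta_{j_a}\ .
\end{equation}

A \emph{configuration} is a pairing in which each string is either \emph{active} or \emph{waiting}. An active string carries a vector $f\in\mathbb R^D$ and represents the tensor $\sum_\alpha f(\alpha)\,\delta_\alpha\otimes\delta_\alpha$. A waiting string carries only an entry time. We use formal linear combinations of configurations, multilinear in the vectors. If all strings are active, $\mathcal L$ gives a product of traces $\Tr(\hat f_1A\cdots\hat f_lA)$, one for each loop. We apply definition \eqref{eq:P} to sets of strings, treating active strings as vectors and waiting strings as levels.

Fix $m$ and write $B=B_m$ and $z=1/|B|$. The union of two pairings $q,q'$ of the same $2k$ slots consists of $\ell(q,q')$ \emph{cycles}. Define
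\begin{equation}
G(q,q')=z^{k-\ell(q,q')}\ .
\end{equation}
This matrix is invertible, as shown in Lemma~\ref{lem:vertex}. Let $\theta_q$ be the tensor of $q$ with $1_B$ on every string.

We use the Weingarten formula in the following form \cite{CS}. On tensors whose indices lie in $B$ for a given set of slots and outside $B$ for the others, $T_m$ acts only on the given set. There it is the orthogonal projection onto the span of the $\theta_q$, and it is zero if the set has no pairing. The Gram matrix of the $\theta_q$ is $z^{-k}G$. Hence, on these slots,
\begin{equation}
\label{eq:Wg}
T_m\varphi=\sum_{q,q'}G^{-1}(q,q')\,\langle\theta_{q'},\varphi\rangle\ z^k\theta_q\ ,
\end{equation}
and $z^k\theta_q$ is the pairing $q$ with $u_m$ on every string.

\medskip\noindent\emph{Rule for step $m$.} Split the vector on each active string as $f1_{B^c}+f1_B$ and expand. In each term, let $e$ consist of the active strings that carry $f1_B$ and of the waiting strings with entry time $m$. We say that the latter \emph{enter}. Form the combination of pairings of the slots of $e$
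\begin{equation}
P=\sum_q\Big(\prod_cP_m(c)\Big)\,q\ ,
\end{equation}
where $c$ runs over the cycles of $q$ and $e$, each viewed as a set of strings of $e$. Replace $e$ by $G^{-1}P$, with every new string active and carrying $u_m$.
\medskip

Let $p$ be a pairing whose strings are all waiting, with arbitrary entry times in $\{1,\dots,M\}$. Let $Z(p)$ be the result of applying steps $1,\dots,M$ and then $\mathcal L$. It depends on $p$ only through its loops and their entry times.

\begin{lemma}
\label{lem:rule}
The average \eqref{eq:LT} equals $\sum_pZ(p)$, where $p$ runs over compatible pairings and a string with index $i$ has entry time $t(i)$.
\end{lemma}

\begin{proof}
Let $N_m=B_1\cup\dots\cup B_m$, and let $\Omega_m$ be the set of slots whose index in $\psi$ lies in $N_m$. For a compatible pairing $p$ of $\Omega_m$, let $Y_m(p)$ be the tensor obtained from $p$ by steps $1,\dots,m$. All its vectors are supported in $N_m$. We show by induction that
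\begin{equation}
T_m\cdots T_1\psi=\sum_pY_m(p)\otimes\psi|_{\Omega_m^c}\ .
\end{equation}
The case $m=0$ is trivial. The operator $T_m$ does not affect slots outside $\Omega_m$. Call the slots in $\Omega_{m-1}$ old and those in $\Omega_m\setminus\Omega_{m-1}$ new. Split the old vectors as in the rule and apply Eq.~\eqref{eq:Wg}.

Old slots carry indices in $N_{m-1}$, while new slots carry fixed indices in $B\setminus N_{m-1}$. Hence $\langle\theta_{q'},\varphi\rangle$ vanishes unless $q'$ is the union of a pairing of old slots and a compatible pairing $p'$ of the new slots. In that case it equals the product of $P_m(c)$ over the old cycles. For fixed $p'$, these numbers are the coefficients of $P$ when the strings of $p'$ enter. Compatible pairings of $\Omega_m$ are exactly the unions of a compatible pairing of $\Omega_{m-1}$ with such a $p'$. This completes the induction.
\end{proof}

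\subsection{Connected vertices}

Order the strings of $e$ as $s_1,\dots,s_k$ and mark one end of each. For $\beta=2$, mark the row ends. A \emph{switch of rank $a$} is the transposition of the marked end of $s_a$ with a slot of some $s_b$, $b<a$. For $\beta=2$ the second slot must also be a row slot. Switches act on pairings by permuting slots.

A \emph{word pair} $(w,v)$ consists of a word $w$ of switches with strictly decreasing ranks and a word $v$ of switches with weakly increasing ranks. Its length is $|w|+|v|$. Each switch defines an edge between two strings of $e$, and the word pair is \emph{connected} if the edges of $w$ and $v$ together connect all the strings. The edges of $w$ alone form a forest. Define
\begin{equation}
\omega(w,v)=(-z)^{|v|}\prod_cP_m(c)\ ,
\end{equation}
where $c$ runs over the components of this forest, isolated strings included. For a set $J$ of strings, regarded also as a pairing of its slots, put
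\begin{equation}
\label{eq:V}
V_h(J)=\sum_{\substack{(w,v)\text{ connected on }J\\|w|+|v|=h}}\omega(w,v)\ wvJ\ ,\qquad V(J)=\sum_hV_h(J)\ .
\end{equation}
Only $h\ge|J|-1$ occurs.

\begin{lemma}
\label{lem:vertex}
(i) $G$ is invertible, and $G^{-1}P=\sum\bigsqcup_JV(J)$. The sum is over partitions of $e$ into sets $J$, and the disjoint union $\sqcup$ of pairings is extended multilinearly.

\noindent(ii) $V_h(J)$ does not depend on the order or on the marks.

\noindent(iii) If $|J|\ge2$, all strings of $J$ are active, and one of their vectors is constant on $B$, then $V_h(J)=0$ for every $h$.
\end{lemma}

\begin{proof}
(i) We recall the Jucys--Murphy factorization \cite{JM}. Every pairing $q$ can be written uniquely as
\begin{equation}
\label{eq:insert}
q=\xi\,(q'\sqcup s_k)\ ,
\end{equation}
where $q'$ pairs the other slots and $\xi$ is the identity or a switch of rank $k$. Indeed, $\xi$ must send the marked end of $s_k$ to the partner in $q$ of its unmarked end. Compare $q$ with any pairing that contains $s_k$. If $\xi$ is the identity, $s_k$ forms a cycle by itself. Otherwise $s_k$ is inserted into an existing cycle.

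By induction, every $q$ equals $we$ for a unique word $w$ with strictly decreasing ranks, and the cycles of $q$ and $e$ are the components of $w$. Let $X_a$ be the sum of the switches of rank $a$. Then
\begin{equation}
Ge=Xe\ ,\qquad X=(1+zX_k)\cdots(1+zX_2)\ .
\end{equation}
Since $X_a$ has fewer than $2n$ terms and $2nz<1$, the series $X^{-1}=\sum_v(-z)^{|v|}v$ converges absolutely. It runs over words with weakly increasing ranks.

The matrix $G$ commutes with switches, so $G\,wX^{-1}e=we$ for every $w$. Thus $G$ is onto, hence invertible, and
\begin{equation}
G^{-1}P=\sum_{(w,v)}\omega(w,v)\ wve\ .
\end{equation}
Now split each word pair into its connected components. Switches of equal rank belong to the same component, so the word pair can be recovered uniquely from its components. Switches in different components commute, and $\omega$ is multiplicative. This proves (i).

(ii) Introduce a formal variable $y$. Multiply $G(q,q')$ by $y^{k-\ell(q,q')}$ and the coefficient of $q$ in $P$ by $y^{k-\ell(q,e)}$. Write $F(e)$ for the resulting $G^{-1}P$. The proof of (i) gives
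\begin{equation}
\label{eq:F}
F(e)=\sum\bigsqcup_JV^y(J)\ ,\qquad V^y(J)=\sum_hy^hV_h(J)\ .
\end{equation}
The left side involves no order or marks, and Eq.~\eqref{eq:F} determines $V^y$ by induction on the number of strings.

(iii) Let all strings of $e$ be active. By linearity and (ii), we may assume that the last string $s$ carries $u_m$. Let $G'$ and $P'$ refer to $e\setminus\{s\}$, still with the variable $y$. We have $P_m(\{s\})=1$ and $P_m(c\cup\{s\})=zP_m(c)$. Equation~\eqref{eq:insert} therefore gives
\begin{equation}
P=(1+yzX_k)(P'\sqcup s)\ ,\qquad G(q'\sqcup s)=(1+yzX_k)(G'q'\sqcup s)
\end{equation}
for every pairing $q'$ of the other slots. It follows that $F(e)=F(e\setminus\{s\})\sqcup s$. This is exactly the contribution to Eq.~\eqref{eq:F} of the partitions in which $s$ is a singleton. Hence
\begin{equation}
\sum_{J\ni s,\ |J|\ge2}V^y(J)\sqcup F(e\setminus J)=0\ ,
\end{equation}
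and induction on $|e|\ge2$ gives $V^y(e)=0$.
\end{proof}

For a single active string, $V(\{s\})=f(B)\,s$, with $u_m$ on the outgoing string. Adding the term $f1_{B^c}$ of the rule gives $Q_mf$. For a single entering string, $V(\{s\})=s$. Step $m$ can therefore be restated as follows.

\medskip\noindent\emph{Vertex form of step $m$.} Sum over all families of disjoint sets $J$, each consisting of at least two active or entering strings. Replace each $J$ by $V(J)$, with $u_m$ on the new strings. Every other entering string becomes active with vector $u_m$, and on every other active string $f$ becomes $Q_mf$.

\section{Derivation of the genus expansion}
\label{app:bounds}

\subsection{Summing over histories}

A \emph{vertex} is a quadruple $(m,J,h,q)$. It records that at step $m$ the set $J$, with $|J|\ge2$, is replaced by the pairing $q$, where $q=wvJ$ for some connected word pair of length $h$. Its coefficient is that of $q$ in $V_h(J)$.

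A \emph{history} is a choice of vertices for all the steps, as in the vertex form. Its \emph{order} is the sum of the numbers $h$, and its \emph{amplitude} is the product of the coefficients. Its \emph{value} is $\mathcal L$ of its final configuration. Thus $Z(p)$ is the sum of amplitude times value over all histories.

Let $\mathcal F$ be the set of probability vectors with entries at most $1/W$. It contains every $u_m$ and is preserved by every $Q_m$. The point mass allowed in the next lemma is needed only in App.~\ref{app:lip}.

\begin{lemma}
\label{lem:sum}
Start after any step from a configuration of $n$ strings whose waiting strings enter later. Assume that its vectors lie in $\mathcal F$, except for at most one, which equals $\delta_x$ with $x$ in a later window. Then the absolute amplitudes of the histories of order $h$ add up to at most $\varepsilon^h$. A history that ends with $r'$ loops has a value of modulus at most $W^{r'-n}$.
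\end{lemma}

\begin{proof}
A point mass stays unchanged until it is replaced by some $u_m$, which happens at the latest at the first window containing $x$. So all final vectors lie in $\mathcal F$. The bound on the value follows from
\begin{equation}
|\Tr(\hat f_1A\cdots\hat f_lA)|\le\|f_1\|_1\prod_{a\ge2}\|f_a\|_\infty\le W^{1-l}\ .
\end{equation}
Similarly $|P_m(c)|\le W^{1-|c|}$ at every step: use the $\ell^1$ norm for one vector, the point mass if it is present, and the supremum norm for the others. Since $w$ is a forest, $\sum_c(|c|-1)=|w|$. Hence every word pair of length $h$ satisfies
\begin{equation}
\label{eq:crude}
|\omega(w,v)|\le W^{-h}\ .
\end{equation}

List the vertices of a history by increasing $m$, breaking ties by a fixed rule. Fix an initial part of the list, and consider the next vertex $(m,J,h,q)$. The set $J$ consists of strings of the current pairing. Until step $m$ these strings meet no further vertex. Their vectors are therefore determined by the fixed part of the list, and they evolve by the projections $Q$. Fix also $J$ and $h$, and let $\mathcal N_h(J)$ be the number of connected word pairs of length $h$ on $J$. We sum the absolute coefficients over $m$ and $q$.

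Call $m$ exceptional if a string of $J$ enters at step $m$, or carries the point mass and $x\in B_m$. There are at most $|J|$ exceptional steps. By Eq.~\eqref{eq:crude}, each contributes at most $\mathcal N_h(J)W^{-h}$.

At any other step, the coefficient can be nonzero only if all strings $s\in J$ carry vectors $f_s\in\mathcal F$. By Lemma~\ref{lem:vertex}(iii) and multilinearity, we may then replace each $f_s$ in Eq.~\eqref{eq:V} by $\tilde f_s=f_s-Q_mf_s$. These vectors satisfy
\begin{equation}
\tilde f_s(B_m)=0\ ,\qquad\|\tilde f_s\|_\infty\le1/W\ ,\qquad\|\tilde f_s\|_2^2=\|f_s\|_2^2-\|Q_mf_s\|_2^2\le1/W\ .
\end{equation}
Set $\eta_m=W\sum_{s\in J}\|\tilde f_s\|_2^2$. After the replacement, $P_m(c)=0$ if $|c|=1$. If $c$ contains two strings $s,s'$, then
\begin{equation}
|P_m(c)|\le\|\tilde f_s\|_2\,\|\tilde f_{s'}\|_2\,W^{2-|c|}\le\min\{1,\eta_m\}\,W^{1-|c|}\ .
\end{equation}
So step $m$ contributes at most $\eta_m\,\mathcal N_h(J)W^{-h}$. For each string, the differences $\|f_s\|_2^2-\|Q_mf_s\|_2^2$ telescope in $m$, starting from a squared norm at most $1/W$. Therefore
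\begin{equation}
\sum_m\eta_m\le|J|\ ,
\end{equation}
whatever the number of steps.

The sum over $m$ and $q$ is thus at most $2|J|\,\mathcal N_h(J)W^{-h}$, where $|J|\le h+1$. To sum over $J$, order and mark all $n$ current strings, which Lemma~\ref{lem:vertex}(ii) permits. There are fewer than $n^2$ switches. A word pair is specified by its $h$ switches and by $|w|$, and a connected word pair determines $J$. Hence $\sum_J\mathcal N_h(J)\le(h+1)n^{2h}$. The sum over all choices of the next vertex with given $h\ge1$ is at most
\begin{equation}
2(h+1)^2(n^2/W)^h\le(8n^2/W)^h\ .
\end{equation}
This bound does not depend on the initial part of the list, so we can apply it to each vertex, from the last to the first. A total order $h$ has at most $2^h$ decompositions into an ordered sum of positive integers. This gives $(16n^2/W)^h=\varepsilon^h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

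By Lemma~\ref{lem:sum}, the sum over histories converges absolutely. Given a history starting from $p$, link two slots if they belong to the same loop of $p$ or to the same vertex. Call the history \emph{connected} if these links connect all the slots. Define $K(C_1;\dots;C_r)$ as the sum of amplitude times value over the connected histories that start from the loops $C_1,\dots,C_r$, with entry times given by their indices.

In any history, each vertex, each string and each final loop lies within one connected component. Amplitude and value therefore factorize over the components, and the histories of different components can be chosen independently. Hence
\begin{equation}
\label{eq:ZK}
Z(p)=\sum_{\mathcal S}\prod_{S\in\mathcal S}K(S)\ .
\end{equation}
With Lemma~\ref{lem:rule}, this proves (a). If all indices are distinct, the product over any subfamily of the loops has exactly one compatible pairing. Equation~\eqref{eq:moments} is then the classical moment--cumulant relation, which proves (c).

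For (b), consider a connected history of order $h$ that starts with $r$ loops and ends with $r'$. Choose a connected word pair realizing each vertex, and apply the $h$ switches to the pairing one at a time. A switch between slots on different loops merges them. A switch within a loop splits it in two or, for $\beta=1$ only, leaves the number of loops unchanged.

Follow also the partition of the slots generated by the initial loops and by the switches applied so far. Every current loop lies inside one class. There are $r$ classes at the start. There is one at the end, because the history and its word pairs are connected. So $r-1$ of the switches join two classes, and each of them merges two loops. Every other switch adds at most one loop. This gives $r'\le r-(r-1)+(h-r+1)$, that is,
\begin{equation}
\label{eq:euler}
2g:=h+2-r-r'\ge0\ .
\end{equation}
We call $g$ the \emph{genus} of the history. For $\beta=2$ every switch changes the number of loops by one, so $g$ is an integer.

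Let $K^{(g)}$ be the sum over connected histories of genus $g$. By Lemma~\ref{lem:sum},
\begin{equation}
|K^{(g)}|\le\sum_{r'=1}^n\varepsilon^{\,r+r'-2+2g}\,W^{r'-n}=\varepsilon^{\,n+r-2+2g}\sum_{r'=1}^n(16n^2)^{r'-n}\le2\,\varepsilon^{\,n+r-2+2g}\ .
\end{equation}
This proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:planar}}
\label{app:planar}

For $r=1$ and $g=0$, Eq.~\eqref{eq:euler} reads $r'=h+1$. Every switch then splits a loop, whichever word pairs realize the vertices. In the initial loop each string joins a row slot to a column slot, and we mark the row ends. In such a pairing, exchanging a row slot with a column slot never splits a loop. So only switches between row slots contribute, and we may take $\beta=2$.

Since no switch merges loops, the strings of a vertex $J$ lie on one loop. Removing them leaves $|J|$ arcs, so $h+1\le|J|$ for this vertex. Connectedness gives the opposite inequality. Thus $h=|J|-1$, and $q$ is the pairing that closes each arc on itself. It follows that the vertices acting on one loop at one step form a non-crossing family. Every such family is possible, and the new loops are the blocks of its Kreweras complement. These loops never interact again. This is the structure of Eq.~\eqref{eq:rec}.

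It remains to compute the coefficient of $q$ in $V_{|J|-1}(J)$. The pairings $q$ and $J$ form a single cycle, so only connected word pairs lead from $J$ to $q$. We therefore need the coefficient of $y^{|J|-1}q$ in $F(J)=G^{-1}P$. It comes from the intermediate pairings on a geodesic from $J$ to $q$, for the distance $|J|-\ell(\cdot,\cdot)$. These correspond to the partitions $\nu\in NC(J)$, and their cycles with $J$ are the blocks of $\nu$ \cite{NS}. The leading term of the Weingarten matrix between such a pairing and $q$ is $\mu(\nu,1_J)(yz)^{\#\nu-1}$ \cite{CS,NS}. The sum over $\nu$ is $\kappa_m(J)$. \qed

\section{Derivation of the continuity estimate}
\label{app:lip}

We prove Theorem~\ref{thm:lip}. The function $K$ depends on the indices only through their entry times. Its definition, Lemma~\ref{lem:sum}, and Eqs.~\eqref{eq:ZK} and \eqref{eq:euler} apply to arbitrary entry times and to arbitrary windows of size at least $W$. It is enough to move the entry time of one string from $m$ to $m+1$, assuming that the windows after $B_{m+1}$ cover $[D]$. Write
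\begin{equation}
B=B_m\ ,\qquad B'=B_{m+1}\ ,\qquad\gamma=|B\triangle B'|/W\ .
\end{equation}
We show that the move has no effect if $B'$ is replaced by $B$, and that this replacement changes $K$ by $O_n(\gamma W^{-(n+r-2)})$ for either entry time.

\subsection{Two equal windows}

Suppose that $B'=B$, and use the original form of the rule. In each term produced by step $m$, the active strings outside $e$ carry vectors that vanish on $B$. Step $m+1$ does not affect them. The slots of $e$ carry $G^{-1}P$, with $u_m$ on every string.

For a pairing $q$ with $u_m$ on every string, a cycle $c$ has $P_{m+1}(c)=z^{|c|-1}$. The combination formed from $q$ at step $m+1$ is therefore $Gq\sqcup e'$, where $e'$ is the set of strings entering at that step. By linearity, the combination formed from $G^{-1}P$ is $P\sqcup e'$. This is the combination that a single step would form if the strings of $e'$ also entered at time $m$.

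Hence $Z$ does not change when an entry time moves from $m$ to $m+1$. This holds for every subfamily of the loops, so by Eq.~\eqref{eq:ZK} it also holds for $K$.

\subsection{Changing one window}

Now fix the entry times and compare the windows $B$ and $B'$ at step $m+1$. The set of histories is the same for both. Cut each history into its parts before, at and after this step, with orders $h_1$, $h_2$ and $h_3$.

The first parts have the same amplitudes for both windows. By Lemma~\ref{lem:sum}, their absolute amplitudes add up to at most $\varepsilon^{h_1}$, and they end with vectors in $\mathcal F$.

For a fixed first part, the amplitudes of all the middle parts expand into at most $(h_2+1)n^{2h_2}$ word pairs in total. Each is a product of at most $n$ factors $P_{m+1}(c)$, bounded by $W^{1-|c|}$, and of at most $h_2$ factors $-z$, bounded by $1/W$. When the window changes, each factor changes by at most $\gamma$ times its bound. The absolute amplitudes of the middle parts thus add up to at most $\varepsilon^{h_2}$, and their absolute changes add up to at most
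\begin{equation}
(n+h_2)(h_2+1)\,\gamma\,(n^2/W)^{h_2}\le n\gamma\,\varepsilon^{h_2}\ .
\end{equation}

The vectors that leave the step also change. Let $u,u'$ be the uniform vectors on $B,B'$, and let $Q,Q'$ be the corresponding averages. Then $\|u-u'\|_1\le2\gamma$. For $f\in\mathcal F$,
\begin{equation}
Qf-Q'f=f\,(1_{B'}-1_B)+\big(f(B)-f(B')\big)u+f(B')(u-u')\ ,
\end{equation}
so $\|Qf-Q'f\|_1\le4\gamma$.

The amplitude times value of the last part is multilinear in these vectors. Change them one at a time, and expand each difference in point masses $\delta_x$. In every resulting term, one vector is a point mass and the others lie in $\mathcal F$. A later window contains $x$, so Lemma~\ref{lem:sum} applies. Summed over the last parts of order $h_3$ that end with $r'$ loops, the absolute change is at most $4n\gamma\,\varepsilon^{h_3}W^{r'-n}$. The corresponding sum of the absolute contributions themselves is at most $\varepsilon^{h_3}W^{r'-n}$.

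Combining the three parts, the histories of order $h$ with $r'$ final loops change in total by at most $5n\gamma\binom{h+2}{2}\varepsilon^hW^{r'-n}$. For connected histories, Eq.~\eqref{eq:euler} gives $h\ge r+r'-2$. Since $\varepsilon\le1/2$, the change of $K$ is at most
\begin{equation}
5n\gamma\sum_{r'=1}^nW^{r'-n}\sum_{h\ge r+r'-2}\binom{h+2}{2}\varepsilon^h=O_n\big(\gamma\,W^{-(n+r-2)}\big)\ .
\end{equation}
Summing over $m=t(i),\dots,t(i')-1$ proves Theorem~\ref{thm:lip}. \qed

\end{document}
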